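# Global stability of integral control can require full windup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss and Natarajan proved that a saturating integrator of small gain regulates a stable nonlinear plant with an increasing steady-state map, with a large region of attraction. We show that this result cannot be made global, and that the obstruction can be the anti-windup mechanism itself. Roughly, a controller has *windup ratio* $\theta$ if, after a fault with error area $A$, an opposite error of area $\theta A$ plus a constant moves the input to its other limit. The saturating integrator has ratio $0$, and an ordinary integrator followed by a saturation has ratio $1$. We construct one smooth planar plant that satisfies all the assumptions of Weiss and Natarajan and that the ordinary integrator regulates globally at every gain. For the reference $0$, every controller of ratio less than $1$ sends an open set of its initial states to infinity. For each $\theta<1$ we also give a stable, minimum-phase linear plant of order four that the ordinary integrator regulates globally at every gain. Once this plant is slowed down sufficiently, any given controller of ratio less than $\theta$ oscillates from an open set of initial states. Among stable linear plants, four is the least order at which changing to the saturating integrator can destroy global stability at all gains.

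## I. Introduction and the definition of the windup ratio

We consider a plant $\mathbf P$ with scalar input and output,
$$\dot x=f(x,u),\qquad y=g(x),\qquad u\in U=[-1,1], \tag{1.1}$$
where $f$ and $g$ are $C^1$. Weiss and Natarajan [13] assume that the constant inputs $u\in U$ have uniformly exponentially stable equilibria $\Xi(u)$, that $\Xi$ is Lipschitz, and that $G=g\circ\Xi$ increases with slope bounded away from zero. For a reference $r\in(G(-1),G(1))$, put $e=r-y$.

They discuss two controllers with gain $k>0$. The *ordinary integrator* is
$$\dot v=ke,\qquad u=\operatorname{sat}(v), \tag{1.2}$$
where $\operatorname{sat}$ is the projection onto $U$. Its state can wind up during a fault. They therefore prefer the *saturating integrator*
$$\dot u=\begin{cases}\max\{ke,0\},&u=-1,\\ ke,&|u|<1,\\ \min\{ke,0\},&u=1.\end{cases} \tag{1.3}$$
Solutions are absolutely continuous and satisfy the equations almost everywhere.

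Suppose that $\mathbf P$ is globally asymptotically stable (GAS) for each constant input. Under well-posedness assumptions, Section IV of [13] shows that any compact set lies in the region of attraction of the loop (1.1), (1.3) once $k$ is small enough. We say that an integrator *globally regulates* $\mathbf P$ if, for every $r\in(G(-1),G(1))$, the closed-loop equilibrium with $y=r$ is GAS. We ask whether (1.3), or any other anti-windup scheme, can be relied on to work globally when (1.2) does.

To cover many schemes at once, we use only the way they recover from a fault. Let $e$ be continuous and let $u:[0,\infty)\to U$ be measurable.

> **The recovery rule.** Let $\theta\ge0$ and $D>0$. The pair $(e,u)$ *obeys* $\mathcal R(\theta,D)$ if $u(\tau_2)=-\sigma$ whenever $\sigma\in\{-1,1\}$ and $0\le\tau_0\le\tau_1\le\tau_2$ satisfy:
>
> 1. $\tau_0=0$ or $u(\tau_0)\ne\sigma$;
> 2. $\sigma e\ge0$ on $(\tau_0,\tau_1)$ and $\sigma e\le0$ on $(\tau_1,\tau_2)$;
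> 3. $\int_{\tau_1}^{\tau_2}|e|\ge\theta\int_{\tau_0}^{\tau_1}|e|+D$.

By a *controller* we mean any map $e\mapsto u$. It may be time-varying, hybrid or infinite-dimensional, and it may be designed with full knowledge of the plant. Its *windup ratio* is the infimum of the $\theta$ with the following property: for every $H$ there is a $D$ such that all its pairs with $\sup|e|\le H$ obey $\mathcal R(\theta,D)$. A controller that never drives $u$ to the limits has ratio $\infty$, and our negative results do not concern it.

For example, let $\theta\in[0,1]$, and modify (1.2) by using the gain $\theta k$ whenever $|v|\ge1$ and $ve>0$. This gives (1.2) for $\theta=1$ and (1.3) for $\theta=0$. If $v(0)\in U$, the controller obeys $\mathcal R(\theta,2/k)$. Indeed, for $\sigma=1$ we have $v(\tau_1)\le1+\theta k\int_{\tau_0}^{\tau_1}|e|$, and afterwards $v$ falls at the full rate until it reaches $-1$. Back-calculation, $\dot v=ke-c(v-\operatorname{sat}v)$ with $c>0$ and $v(0)\in U$, keeps $|v|\le1+kH/c$. It therefore has ratio $0$, with $D=2/k+H/c$.

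Informally, our main result is that for some stable plants no fixed fraction of the windup of (1.2) can be removed without losing global regulation. For a large sinusoidal error, (1.2) lags by a quarter of a period, so $ue$ has mean zero. A controller of ratio less than $1$ must switch earlier, which makes this mean positive. In our plants, $ue$ is essentially the power supplied to a weakly damped oscillator. Theorem 3.2 gives the precise statement for a nonlinear plant. Theorems 4.3 and 5.1 treat linear plants.

Low-gain integral control of nonlinear plants goes back to Desoer and Lin [2]; see also [10], and [4] for linear plants with static nonlinearities. Lorenzetti and Weiss [8] extended [13] to PI control and obtained global stability under an additional asymptotic gain hypothesis. Infinite-dimensional linear plants and passive plants are treated in [7] and [12]. The closest comparison of the two kinds of loop is by Teo and How [11]. For a first-order linear plant and controller, they prove that projection anti-windup can only maintain or enlarge the region of attraction. It is also known that the choice of anti-windup compensation affects stability [9], and that stable linear plants admit globally stabilizing model-based compensators [5]. We know of no earlier lower bound on windup that applies to all controllers. Our stability proofs for linear plants use classical tools: the path integrals of Brockett and Willems [1], and multipliers of the types introduced by Yakubovich [14] and by Zames and Falb [15].

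## II. Controllers driven by an oscillating error

The two lemmas in this section concern signals only. The first bounds the supplied energy from below, and the second shows that this energy sustains a large oscillation.

**Notation.** From now on $\theta\in[0,1)$ and
$$\beta=\frac{1-\theta}{1+\theta}\in(0,1].$$

**Lemma 2.1.** *Let $(e,u)$ obey $\mathcal R(\theta,D)$. Let $0=t_0<\dots<t_m$, with $(-1)^je\ge0$ on $[t_j,t_{j+1}]$. Put $A_j=\int_{t_j}^{t_{j+1}}|e|$ and $A_{-1}=0$, and suppose that $A_j\ge\theta A_{j-1}+D$ for $0\le j<m$. Then $u(t_{j+1})=(-1)^j$ for these $j$, and for $0\le l<m$,*
$$\int_{t_l}^{t_m}ue\ \ge\ \sum_{j=l}^{m-1}(\beta A_j-2D)-2A_l. \tag{2.1}$$

*Proof.* Let $F_j$ be the set of $\tau\in[t_j,t_{j+1}]$ such that $\tau=0$ or $u(\tau)\ne(-1)^j$. The rule with $\sigma=-1$ and times $(0,0,t_1)$ gives $u(t_1)=1$. Thus $t_0\in F_0$ and $t_1\in F_1$. If $t_j\in F_j$, the rule with times $(t_j,t_{j+1},t_{j+2})$ gives $u(t_{j+2})=(-1)^{j+1}$. By induction, the first claim holds and $t_j\in F_j$ for all $j<m$.

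Put $s_j=\sup F_j$ and $a_j=\int_{t_j}^{s_j}|e|$. Since $ue=|e|$ on $(s_j,t_{j+1}]$,
$$\int_{t_j}^{t_{j+1}}ue\ge A_j-2a_j.$$

Suppose that $\tau_2\in[t_{j+1},t_{j+2}]$ and $\int_{t_{j+1}}^{\tau_2}|e|>\theta(A_j-a_j)+D$. Apply the rule with $\tau_1=t_{j+1}$ and with $\tau_0\in F_j$ close to $s_j$. It shows that $\tau_2\notin F_{j+1}$. Hence
$$a_{j+1}+\theta a_j\le\theta A_j+D.$$
Summing over $l\le j\le m-2$, and using $a_l\le A_l$ and $a_{m-1}\le A_{m-1}$, we get
$$(1+\theta)\sum_{j=l}^{m-1}a_j\le A_l+\theta\sum_{j=l}^{m-1}A_j+(m-l)D.$$
This implies (2.1), because $1-2\theta/(1+\theta)=\beta$. $\square$

In the next assumption, $\rho$ plays the role of an amplitude and $\rho^2/2$ that of an energy.

> **Assumption A.** We have $e(0)>0$, and there are a function $\rho\ge0$ and constants $C\ge1$, $\rho_*>0$, $\rho^*\in[2\rho_*,\infty]$ with the following properties.
>
> Suppose that $t=0$ or $e(t)=0$, and that $\rho(t)\ge\rho_*$. Then $e$ has a first zero $t'>t$, it changes sign there, and
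> $$|\rho(t')-\rho(t)|\le C,\qquad\Big|\int_t^{t'}|e|-2\rho(t)\Big|\le C. \tag{2.2}$$
> If also $\rho(t)\le\rho^*$, then
> $$\tfrac12\rho(t')^2-\tfrac12\rho(t)^2\ge\int_t^{t'}ue-\beta\rho(t). \tag{2.3}$$

**Lemma 2.2.** *Let $(e,u)$ obey $\mathcal R(\theta,D)$ and satisfy Assumption A, with*
$$\beta\rho_*\ge\max\{20C,4D\},\qquad\rho(0)\ge2\rho_*.$$
*Then the zeros of $e$ form a sequence $t_1<t_2<\cdots$ tending to infinity, with $\rho(t_j)\ge\rho_*$ and $u(t_j)=(-1)^{j-1}$. If $\rho^*=\infty$, then $\rho(t_j)\to\infty$.*

*Proof.* Put $t_0=0$ and $\rho_j=\rho(t_j)$. Suppose that $\rho_0,\dots,\rho_{m-1}\ge\rho_*$, so that $t_m$ exists. By (2.2), for $j<m$,
$$A_j-\theta A_{j-1}\ge2(1-\theta)\rho_j-4C\ge2\beta\rho_*-4C\ge D.$$
Hence Lemma 2.1 applies. We also have $2A_j\le5\rho_j$ and
$$\beta A_j-2D-\beta\rho_j\ge\beta\rho_*-C-2D\ge\beta\rho_*/4.$$
Whenever $\rho_l,\dots,\rho_{m-1}\le\rho^*$, (2.1) and (2.3) therefore give
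$$\tfrac12\rho_m^2\ge\tfrac12\rho_l^2-5\rho_l+(m-l)\beta\rho_*/4. \tag{2.4}$$

Suppose that $\rho_m<\rho_*$, and let $l<m$ be the last index with $\rho_l\ge2\rho_*-C$. By (2.2), $\rho_l,\dots,\rho_{m-1}\le2\rho_*$, so (2.4) holds. Since $\rho_l\ge\frac32\rho_*\ge20$, it gives $\frac12\rho_m^2\ge\frac14\rho_l^2>\frac12\rho_*^2$, a contradiction.

Thus the induction continues indefinitely. Each $A_j$ is at least $\rho_*$ and $e$ is continuous, so $t_j\to\infty$. The last claim follows from (2.4) with $l=0$. $\square$

## III. A nonlinear plant that needs all the windup

**Notation.** For $x\in\mathbb R^2$ put
$$E=\tfrac12x_1^2+\ln\cosh x_2.$$
Fix smooth functions $\psi=\psi(E)\in[0,1]$ and $d=d(E)\in(0,1]$ such that

- $\psi=0$ for $E\le2$ and $\psi=1$ for $E\ge3$;
- $d=1$ for $E\le3$ and $d=E^{-2}$ for $E\ge4$.

The plant $\mathbf P_*$ is
$$\begin{aligned}\dot x_1&=\psi\tanh x_2-d\,x_1+(1-\psi)u,\\ \dot x_2&=\psi\cdot(u-x_1)-d\,x_2,\\ y&=d\,x_1-\psi\tanh x_2.\end{aligned} \tag{3.1}$$
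Its output satisfies $|y|\le4$. For $E\le2$ it is a first-order lag with a decoupled stable mode:
$$\dot x_1=u-x_1,\qquad\dot x_2=-x_2,\qquad y=x_1. \tag{3.2}$$

Along any trajectory,
$$\dot E=(1-\psi)ux_1+\psi u\tanh x_2-d\,(x_1^2+x_2\tanh x_2).$$
We use the inequalities $\ln\cosh s\le s\tanh s\le\ln\cosh s+\ln2$ and $|x_1|\le(1+x_1^2)/2$. For $E\le3$ they give $\dot E\le1-E$. For $E\ge3$ we obtain $\dot E\le1$ and
$$y=-\dot x_1,\qquad\dot E=u\dot x_1-d\,W,\qquad1\le W\le4E, \tag{3.3}$$
where $W=x_1^2-ux_1+x_2\tanh x_2$.

**Lemma 3.1.** *Every trajectory of $\mathbf P_*$ with input in $U$ has one of the following properties.*

*(i) $E\le2$ for all large $t$.*

*(ii) $E>3$ for all $t\ge0$, $x_1(t)=O(\sqrt t)$ as $t\to\infty$, and $\int_0^tu\dot x_1-|x_1(t)|$ is not bounded above.*

*Proof.* If $E\le3$ at some time, then $\dot E\le1-E$ gives (i). Otherwise $\dot E\le1$ gives the bound on $x_1$, and (3.3) gives
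$$\int_0^tu\dot x_1-|x_1(t)|\ge E(t)-\sqrt{2E(t)}-E(0)+\int_0^td(E(s))\,\mathrm ds.$$
If the left side were bounded above, then $E$ would be bounded. The last integral would then tend to infinity, a contradiction. $\square$

**Theorem 3.2.**

*(a) $\mathbf P_*$ satisfies Assumptions 1–3 of [13], with $G(u)=u$. For every constant input in $U$ it is GAS and backward complete.*

*(b) The ordinary integrator globally regulates $\mathbf P_*$ for every $k>0$.*

*(c) Let $r=0$, $\theta\in[0,1)$ and $D>0$. Consider a trajectory of $\mathbf P_*$ for which $(e,u)$ obeys $\mathcal R(\theta,D)$ and*
$$x_1(0)<-\frac{\max\{200,8D\}}{\beta},\qquad0<x_2(0)<1.$$
*Then $\|x(t)\|\to\infty$ and $\limsup_{t\to\infty}|e(t)|\ge1/2$.*

*Consequently, among the controllers that achieve $y\to r$ for every $r\in(-1,1)$ and every initial state of $\mathbf P_*$, the least windup ratio is exactly $1$.*

*Proof.* (a) The equilibria are $\Xi(u)=(u,0)$, and (3.2) holds within distance $1/2$ of them. This gives uniform exponential stability and $G(u)=u$, which are Assumptions 1 and 2 of [13].

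The vector field is smooth and has linear growth, so the plant is complete in both time directions. For the same reason, the projected system (3.1), (1.3) has unique forward solutions on $[0,\infty)$ that depend continuously on the initial state. This is Assumption 3.

For a constant input, $\int_0^tu\dot x_1\le|x_1(t)|+|x_1(0)|$. This excludes case (ii) of Lemma 3.1, and GAS follows from (3.2).

(b) Suppose that case (ii) holds in the loop with (1.2). Then $e=r+\dot x_1$, so
$$v(t)=v(0)+krt+k\,(x_1(t)-x_1(0)).$$
If $r=0$, then
$$\int_0^tu\dot x_1=\frac1k\int_{v(0)}^{v(t)}\operatorname{sat}(s)\,\mathrm ds\le|x_1(t)|+|x_1(0)|.$$
If $r\ne0$, then $x_1=O(\sqrt t)$ implies that $u$ is eventually constant, and again $\int_0^tu\dot x_1-|x_1(t)|$ is bounded above. Both conclusions contradict (ii).

Hence (3.2) holds for all large $t$. For (3.2) and (1.2), we have $x_2\to0$, and the function
$$\tfrac12(x_1-r)^2+\frac1k\int_r^v(\operatorname{sat}(s)-r)\,\mathrm ds$$
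is proper in $(x_1,v)$, with derivative $-(x_1-r)^2$. LaSalle's principle gives $(x_1,v)\to(r,r)$. Near the equilibrium the loop is linear, with the Hurwitz characteristic polynomial $(s+1)(s^2+s+k)$.

(c) We verify Assumption A with
$$\rho=\sqrt{2E},\qquad C=5,\qquad\rho_*=\max\{100,4D\}/\beta,\qquad\rho^*=\infty.$$

First we describe the motion in the region $\rho\ge20$. There $e=\dot x_1=\tanh x_2-d\,x_1$, with $d|x_1|\le4/\rho^3$, and $d\,W\le8/\rho^2\le1/50$. For $|x_2|\ge1$, the error has the sign of $x_2$ and $|e|>1/2$.

In the strip $|x_2|\le1$ we have $|x_1|\ge\rho-1\ge19$ and $|\dot x_2+x_1|\le2$. Moreover,
$$\dot e=\frac{\dot x_2}{\cosh^2x_2}-d\,e+2E^{-3}\dot E\,x_1,$$
and the last two terms together have modulus less than $1$. Thus both $\dot x_2$ and $\dot e$ have the sign of $-x_1$ in the strip. A complete passage crosses the strip, takes less than one time unit, and contains exactly one zero of $e$. At this zero $e$ changes sign.

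Now let $t=0$ or $e(t)=0$, with $\rho(t)\ge\rho_*$. In either case $x(t)$ is in the strip, and just after $t$ the error has the sign of $-x_1(t)$. In particular $e(0)>0$. Let $s>t$ be such that $e\ne0$ and $\rho\ge20$ on $(t,s)$, and put $A(s)=\int_t^s|e|$. The description above gives
$$A(s)=|x_1(s)-x_1(t)|\le\rho(s)+\rho(t),\qquad s-t\le2+2A(s).$$
By (3.3),
$$\tfrac12|\rho(s)^2-\rho(t)^2|\le A(s)+\frac{2+2A(s)}{50}\le\tfrac32(\rho(s)+\rho(t)).$$
Hence $|\rho(s)-\rho(t)|\le3$. The trajectory therefore cannot leave $\rho\ge20$ before the next zero, and $s-t$ is bounded. So a next zero $t'$ exists.

Just before $t'$ the error has the sign of $x_1(t')$. Thus $x_1(t)$ and $x_1(t')$ have opposite signs, and
$$A(t')=|x_1(t)|+|x_1(t')|\in[2\rho(t)-5,\ 2\rho(t)+3].$$
This proves (2.2). Also, since $\rho(t)\ge100$,
$$\int_t^{t'}d\,W\le\frac{8(4\rho(t)+8)}{(\rho(t)-3)^2}\le1\le\beta\rho(t),$$
so (3.3) gives (2.3).

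Lemma 2.2 now shows that $\rho\to\infty$ along the zeros of $e$. Between consecutive zeros, $\rho$ stays within $3$ of its value at the first one, and the state leaves the strip. Both claims in (c) follow.

Finally, $|e|\le4$ when $r=0$, so (c) applies to every controller of ratio less than $1$. The ordinary integrator with $v(0)\in U$ obeys $\mathcal R(1,2/k)$, and it achieves tracking by (b). $\square$

**Remark 3.3.** For the saturating integrator we may take $\theta=0$ and $D=2/k$. If $r=0$, $R>200$ and $k>16/R$, the trajectory from $x(0)=(-R,1/2)$ diverges for every $u(0)$. The sets $X_T$ in Section IV of [13] exhaust the state space of this loop. Hence the corresponding gain bounds $k_T$ must tend to zero as $T\to\infty$.

## IV. The closed-loop system with a linear plant

This section contains the stability results needed to compare the two integrators on linear plants.

**Notation.** A *linear plant* of order $n$ is a minimal realization $(\mathbf A,\mathbf B,\mathbf C)$ of a strictly proper real transfer function $P=N/\Delta$. Here $\Delta$ is monic and Hurwitz of degree $n$, and $P(0)>0$. Near the equilibrium, both loops are linear with characteristic polynomial $s\Delta+kN$.

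In this section all variables are deviations from their equilibrium values. Thus $e=-y$, and $u$ lies in a compact interval $J$ with $0$ in its interior. In both loops $x$ is bounded, so $u$ is Lipschitz.

The first lemma is a version of the argument in [1].

**Lemma 4.1.** *Let $x$ be a trajectory of a linear plant with a bounded Lipschitz input $u$. Let $Q$ be a real quadratic form in $(x,u,\dot u)$. Denote by $\Pi(\omega)$ the value of its Hermitian extension at $((i\omega-\mathbf A)^{-1}\mathbf B,1,i\omega)$. If $\Pi>0$ on $\mathbb R$ and $\int_0^tQ$ is bounded above, then $(x,u)\to0$.*

*Proof.* In controller form, $x=(\xi,\dots,\xi^{(n-1)})$ and $u=\Delta(\partial_t)\xi$. The functions $\xi,\dots,\xi^{(n+1)}$ are bounded. Repeated integration by parts gives
$$\int_0^tQ=\sum_jc_j\int_0^t(\xi^{(j)})^2+O(1),\qquad\text{where}\quad\sum_jc_j\omega^{2j}=|\Delta(i\omega)|^2\Pi(\omega).$$
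This positive even polynomial equals $|M(i\omega)|^2$ for a real polynomial $M$ with no zeros in $\operatorname{Re}s\ge0$. The same integrations by parts give $\int_0^t(M(\partial_t)\xi)^2=\int_0^tQ+O(1)$. Hence $M(\partial_t)\xi\in L^2$, and so $\xi\in L^2$. Since $\xi,\dots,\xi^{(n)}$ are Lipschitz, repeated use of Barbalat's lemma shows that they all tend to zero. $\square$

**Lemma 4.2.** *Suppose that there are $\alpha_0,\alpha_1,\gamma\ge0$ such that*
$$(\alpha_0+\alpha_1\omega^2)\operatorname{Re}P(i\omega)+\gamma\Big(\omega\operatorname{Im}P(i\omega)+\frac{\omega^2}k\Big)>0\qquad\forall\,\omega\in\mathbb R. \tag{4.1}$$
*Then every trajectory of the loop with the saturating integrator converges to the equilibrium.*

*Proof.* Almost everywhere, either $u$ is interior to $J$ and $\dot u=-ky$, or $u$ is at a limit, $\dot u=0$ and $uy\le0$. Consequently
$$uy\le-u\dot u/k,\qquad\dot uy+\dot u^2/k=0.$$

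The times in $(0,t)$ at which $u$ is interior form disjoint intervals $(s_1,s_2)$. Each contributes $\frac k2(y(s_1)^2-y(s_2)^2)$ to $\int_0^t\dot u\dot y$. If $s_1>0$, then $u(s_1)$ is a limit, say the upper one, and we claim that $y(s_1)=0$. A negative value would keep $u$ at the limit just after $s_1$. A positive value would make $u$ strictly decreasing just before $s_1$, which is impossible. Therefore $\int_0^t\dot u\dot y\le ky(0)^2/2$.

Now apply Lemma 4.1 to $Q=\alpha_0uy+\alpha_1\dot u\dot y+\gamma(\dot uy+\dot u^2/k)$. $\square$

With $\alpha_1=0$ and small $\alpha_0$, (4.1) gives a circle-type bound on $k$. Such bounds are known for integral control with input hysteresis [6].

**Theorem 4.3.** *Let a linear plant have order at most three, and suppose that $s\Delta+kN$ is Hurwitz for all $k>0$. Then the saturating integrator globally regulates it for all $k>0$. In particular, this holds if the ordinary integrator globally regulates it for all $k>0$.*

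*Proof.* After multiplying $N$ and $\Delta$ by a power of $s+1$, write
$$\Delta=s^3+d_2s^2+d_1s+d_0,\qquad N=n_2s^2+n_1s+n_0.$$
With $\lambda=\omega^2$, put $N(i\omega)\Delta(-i\omega)=R(\lambda)+i\omega I(\lambda)$. Then $I$ has degree at most two, with coefficient $-n_2$ at $\lambda^2$. Also $R=r_2\lambda^2+r_1\lambda+r_0$, where
$$r_2=n_2d_2-n_1,\qquad r_1=n_1d_1-n_0d_2-n_2d_0,\qquad r_0=n_0d_0>0.$$

The Hurwitz conditions give $n_1,n_2\ge0$ and
$$(d_0+kn_1)(d_1d_2-d_0+kr_2)>kn_0d_2^2\qquad\forall\,k>0.$$
Letting $k\to\infty$ shows that $r_2\ge0$. If $r_2=0$, it also shows that $d_2r_1=n_1(d_1d_2-d_0)-n_0d_2^2\ge0$, so that $R>0$ on $[0,\infty)$.

Fix $k$. If $R>0$ on $[0,\infty)$, then (4.1) holds with $\alpha_0=1$ and $\alpha_1=\gamma=0$.

Otherwise $r_2>0$, and both roots of $R$ are real and positive. At a root, $P(i\omega)/(i\omega)=I/|\Delta|^2$. This number cannot be negative, since then some positive gain would give an imaginary closed-loop pole. Put
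$$\alpha_1=\frac{n_2}{r_2},\qquad\delta=\frac1k\min_\omega|\Delta(i\omega)|^2,\qquad F(\lambda)=\lambda\,(\alpha_1R+I+\delta).$$
The polynomial $F$ has degree at most two and is positive at the roots of $R$.

Finsler's theorem [3] states that if a real quadratic form $F$ is positive on the nonzero null vectors of a real quadratic form $R$, then $F+\alpha_0R$ is positive definite for some real $\alpha_0$. Applied to our homogenized polynomials, it gives $F+\alpha_0R>0$ on $\mathbb R$. Evaluation at $0$ gives $\alpha_0>0$. With $\gamma=1$, the left side of (4.1) is at least $(F+\alpha_0R)/|\Delta|^2$, so Lemma 4.2 applies. $\square$

We now introduce two families of plants. For $a,\zeta\in(0,1)$, let
$$P_2(s)=\frac{\zeta-s}{(s+\zeta)^2+1},\qquad P_4(s)=\frac{s+a}{(1+as)^2}\left(1+\frac{s(s+\zeta)}{(s+\zeta)^2+1}\right). \tag{4.2}$$
They have orders two and four, and a common pole $s_0=i-\zeta$. The zeros of $P_4$ are $-a$ and the roots of $2s^2+3\zeta s+1+\zeta^2$, so $P_4$ is minimum-phase.

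**Proposition 4.4.** *The ordinary integrator globally regulates $P_2$ for $0<k\le2/3$, and $P_4$ for all $k>0$.*

*Proof.* We have $\dot v=-ky$ and $u=\varphi(v)$, where $\varphi$ is the projection onto $J$. Put $\Phi(v)=\int_0^v\varphi$ and $\chi=v+k\mathbf{CA}^{-1}x$. Then
$$\dot\chi=-kP(0)\varphi(v).$$
Since $\chi-v$ is bounded, $|\chi|$ decreases whenever it is large. Hence $\chi$ and $v$ are bounded.

*The plant $P_2$.* The polynomial $s^3+2\zeta s^2+(1+\zeta^2-k)s+k\zeta$ is Hurwitz for $0<k\le2/3$. For any real $\alpha$,
$$Q:=u\Big(\frac uk+\mathbf{CA}^{-1}x\Big)+\alpha uy=\frac{u(u-v)}k-\frac{\mathrm d}{\mathrm dt}\Big(\frac{\chi^2}{2k^2P(0)}+\frac{\alpha\Phi(v)}k\Big).$$
Since $u(u-v)\le0$, the integral $\int_0^tQ$ is bounded above.

Define $R$ and $I$ from the numerator and denominator of $P_2$ as in the previous proof. The identity $\mathbf{CA}^{-1}(s-\mathbf A)^{-1}\mathbf B=(P(s)-P(0))/s$ gives
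$$|\Delta|^2\Pi=K+\alpha R,\qquad K=I+|\Delta|^2/k,\qquad R=\zeta(1+\zeta^2-3\lambda).$$
At the root $\lambda_0$ of $R$ we have $K(\lambda_0)>0$, since otherwise some gain in $(0,k]$ would give an imaginary closed-loop pole. Choose $\alpha$ so that $K+\alpha R$ is stationary at $\lambda_0$. Then $K+\alpha R=K(\lambda_0)+(\lambda-\lambda_0)^2/k>0$. Lemma 4.1 gives $(x,u)\to0$, and hence $v\to0$.

*The plant $P_4$.* Put $\kappa=1-a^2$. Zero is not a closed-loop pole, and any other pole in $\operatorname{Re}s\ge0$ would satisfy
$$a^2(s+a)+2a\kappa+\frac{\kappa^2}{s+a}+k\Big(\frac1s+\frac1{2(s-s_0)}+\frac1{2(s-\bar s_0)}\Big)=0.$$
The left side has positive real part there, so the loop is locally stable.

For convergence, use the realization with states $p,y\in\mathbb R$ and $z\in\mathbb C$ given by
$$a\dot p=u-p,\qquad q=\frac{u-\kappa p}a,\qquad\dot z=s_0z+q,\qquad a\dot y+y=q+\operatorname{Re}\dot z.$$
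Put $w=v+a\dot v$ and $h=w+k\operatorname{Re}z$. Then $\dot h=-kq$, and therefore
$$qw=-\frac{\mathrm d}{\mathrm dt}\Big(\frac{h^2}{2k}+\frac{k|z|^2}2\Big)-k\zeta|z|^2.$$
Direct differentiation also gives
$$qw=\frac{\mathrm d}{\mathrm dt}\big(\Phi(v)+\kappa(p^2-pv)\big)+auv+\frac{2\kappa}a(u-p)(v-p).$$
Since $\varphi$ is monotone, $(u-p)(v-p)\ge(\varphi(p)-p)(v-p)$. The right side is $O(e^{-t/a})$, because $u\in J$ and $|\varphi(p)-p|$ is the distance from $p$ to $J$.

All the variables are bounded, so comparing the two expressions for $qw$ gives $\int_0^\infty v\varphi(v)<\infty$. Barbalat's lemma gives $v\to0$. Hence $u\to0$ and $x\to0$. $\square$

## V. Finding oscillations in linear plants

We return to the original variables, with $u\in[-1,1]$. By Lemma 4.2, a saturating integrator of small enough gain makes every trajectory converge on a given linear plant. A linear version of Theorem 3.2 must therefore restrict $D$, or let the time scale of the plant depend on the controller.

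**Theorem 5.1.** *Fix $\theta\in[0,1)$ and put $a=\beta/20$. There is a $\zeta_0>0$, depending only on $\theta$, such that the following hold for $0<\zeta\le\zeta_0$ and $P\in\{P_2,P_4\}$.*

*(a) There is a nonempty open set $\Omega$ of plant states with this property. If $|r|<P(0)$, $x(0)\in\Omega$, and $(e,u)$ obeys $\mathcal R(\theta,D)$ with $D\le\beta^2/(60\zeta)$, then $u$ takes both values $\pm1$ at arbitrarily large times, and*
$$\limsup_{t\to\infty}|e(t)|\ge\frac\beta{30\zeta}.$$

*(b) For every controller of windup ratio less than $\theta$ and all sufficiently large $T$, the same conclusions hold for the plant $P(Ts)$, whenever $|r|<P(0)$ and $x(0)\in\Omega$. The ordinary integrator globally regulates $P_4(Ts)$ for all $k,T>0$.*

*(c) For the plants with $\theta=0$, the saturating integrator globally regulates $P$ if $k\le\zeta$, and does not if $k\ge120\zeta$.*

*Proof.* Throughout, the constants in $O(\cdot)$ depend only on $\theta$, and $\zeta$ is sufficiently small. The partial fraction expansion of $P$ is
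$$P(s)=-\frac b{2(s-s_0)}-\frac{\bar b}{2(s-\bar s_0)}+\frac{c_1}{1+as}+\frac{c_2}{(1+as)^2}, \tag{5.1}$$
with $c_1,c_2=O(1)$. For $P_2$ we have $b=1+2i\zeta$ and $c_1=c_2=0$. For $P_4$,
$$b=-\frac{s_0(s_0+a)}{(1+as_0)^2}\longrightarrow\frac{1-ia}{(1+ia)^2}\qquad(\zeta\to0),$$
and this limit is within $3a$ of $1$. In both cases we may assume that $|b-1|\le\beta/6$.

(a) Use the realization
$$\dot Z=s_0Z+bu,\qquad a\dot w_1=u-w_1,\qquad a\dot w_2=w_1-w_2,$$
where $Z\in\mathbb C$, and $w_1,w_2$ are omitted for $P_2$. Then
$$e=\operatorname{Re}Z+\eta,\qquad\eta=r-c_1w_1-c_2w_2.$$
The set where $|Z|\le2/\zeta$ and $|w_1|,|w_2|\le1$ is invariant for all inputs in $U$. On it, $|\eta|,|\dot\eta|\le C_0$, with $C_0$ depending only on $\theta$.

Put $\rho=|Z|$, $\rho_*=\beta/(15\zeta)$ and $\rho^*=2\rho_*$. Define $\Omega$ by
$$C_0<\operatorname{Re}Z<C_0+1,\qquad\operatorname{Im}Z<0,\qquad2\rho_*<|Z|<2/\zeta,\qquad|w_1|,|w_2|<1.$$
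This set is open and nonempty, and $e>0$ on it. Along a trajectory from $\Omega$ we have $\dot Z=iZ+O(1)$ and $\dot e=-\operatorname{Im}Z+O(1)$.

Let $t=0$ or $e(t)=0$, with $\rho(t)\ge\rho_*$. Then $\operatorname{Re}Z(t)=O(1)$. With $\sigma=-\operatorname{sign}\operatorname{Im}Z(t)$, we have $\sigma e(t)\ge0$ and, for $\tau\in[0,4]$,
$$\begin{aligned}\rho(t+\tau)&=\rho(t)+O(1),\\ \sigma e(t+\tau)&=\rho(t)\sin\tau+O(1),\\ \sigma\dot e(t+\tau)&=\rho(t)\cos\tau+O(1).\end{aligned}$$
Since $\rho_*$ is large, $\sigma e(t+\tau)$ is strictly increasing on $[0,1]$, positive on $[1,2]$, strictly decreasing on $[2,4]$ and negative at $4$. The next zero is therefore a sign change, at $t'=t+\pi+O(1/\rho(t))$. Moreover $\int_t^{t'}|e|=2\rho(t)+O(1)$. This proves (2.2), with $C$ depending only on $\theta$.

For the energy we have
$$\frac{\mathrm d}{\mathrm dt}\frac{\rho^2}2=-\zeta\rho^2+u\operatorname{Re}(\bar bZ)\ge ue-\Big(\zeta\rho+\frac\beta6\Big)\rho-C_0.$$
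If $\rho(t)\le2\rho_*$, then $\zeta\rho(t)+\beta/6\le3\beta/10$. The integral over $[t,t']$ of the subtracted terms is then at most
$$\frac{3\pi}{10}\beta\rho(t)+O(1)\le\beta\rho(t).$$
This proves (2.3).

We have $\beta\rho_*\ge4D$ by hypothesis, and $\beta\rho_*\ge20C$ for small $\zeta$. Lemma 2.2 gives the claim about $u$. It also shows that between any two consecutive zeros, $|e|$ reaches $\rho_*-O(1)\ge\rho_*/2$.

(b) Realize $P(Ts)$ by dividing the right sides of the state equations by $T$. Every trajectory from $\Omega$ has $|e|\le H:=2/\zeta+C_0$, independently of $T$. Hence the controller obeys $\mathcal R(\theta,D)$ with a $D$ that is independent of $T$. The rescaled trajectory $x(Tt)$ is a trajectory of $P$ whose error and input obey $\mathcal R(\theta,D/T)$. Thus (a) applies once $T\ge60\zeta D/\beta^2$.

For the ordinary integrator, the same rescaling only replaces $k$ by $kT$, so Proposition 4.4 applies.

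(c) The saturating integrator obeys $\mathcal R(0,2/k)$, so (a) applies when $k\ge120\zeta$. In the other direction, (5.1) gives, for $\omega\ne0$,
$$\frac{|\operatorname{Im}P(i\omega)|}{|\omega|}\le\Big|\frac{P(i\omega)-P(0)}{i\omega}\Big|\le\frac{|b|}{2\zeta}+O(1)\le\frac2{3\zeta}.$$
If $k\le\zeta$, it follows that $\omega\operatorname{Im}P(i\omega)+\omega^2/k\ge\omega^2/(3\zeta)$. The function $\operatorname{Re}P(i\omega)$ is bounded, and it is positive near $0$. Hence (4.1) holds with $\gamma=1$, $\alpha_1=0$ and small $\alpha_0>0$. Local stability follows from Proposition 4.4, since the two loops agree near the equilibrium. $\square$

**Remark 5.2.** For linear plants, the cost of replacing (1.2) by (1.3) depends on the order.

- At order one there is no cost, since the hypothesis of Theorem 4.3 always holds.
- At order two, the range of globally regulating gains can shrink by an arbitrarily large factor. For $P_2$ it contains $(0,2/3]$ with (1.2), and it lies in $(0,120\zeta)$ with (1.3).
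- Global regulation at all gains is preserved up to order three, and $P_4$ shows that it can be lost at order four.

The two constructions also differ in how the failure can begin. The divergent states of $\mathbf P_*$ cannot be reached from an equilibrium, because the set $E\le2$ is invariant. The set $\Omega$ can be reached from rest with an admissible input. Indeed, for $u=\operatorname{sign}\cos t$, Fourier expansion gives $Z(t)=\frac{2b}{\pi\zeta}e^{it}+O(1)$ for large $t$, and for small $\zeta$ this trajectory passes through $\Omega$.
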